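# Deterministic Communication Complexity of Lipschitz Convex Optimization on the Cube: The Exact Order down to Accuracy 1/n

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two processors each hold a convex function on $[0,1]^n$, Lipschitz in the supremum norm. They must minimize the sum within $\varepsilon$ by exchanging bits under a deterministic protocol. Tsitsiklis and Luo (1987) placed the number of bits between the orders $n\log(1/\varepsilon)$ and $n^2\log(1/\varepsilon)\log(n/\varepsilon)$, and conjectured that the factor $n^2$ is necessary. We show that the number is $\Theta(n/\varepsilon)$, with no logarithmic factor on either side, whenever $1/n\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is an absolute constant. Thus $\Omega(n^2)$ bits are needed precisely when $\varepsilon=O(1/n)$.

## I. INTRODUCTION

Let $\mathcal F$ be a class of convex functions on $[0,1]^n$, and let processor $P_i$, $i=1,2$, hold $f_i\in\mathcal F$. We use the model of Tsitsiklis and Luo (1987). At every step each processor sends a bit, determined by its function and by the bits it has received. After a fixed number of steps, $P_1$ must name a point at which $f_1+f_2$ is within $\varepsilon$ of its minimum. Local computation is unrestricted. The smallest number of bits with which this can be done for all inputs is denoted by $C(\mathcal F;\varepsilon)$. Self-delimiting messages of variable length fit this model after padding, at the cost of a factor of two.

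Our main concern is their class $\mathcal F_L$ of convex functions with

$$|f(x)|\le\tfrac14,\qquad |f(x)-f(y)|\le\tfrac14\|x-y\|_\infty .$$

We also consider their class $\mathcal F_{\mathrm{SC},M,L}$ of continuously differentiable functions with

$$L|x-y|^2\le\langle f'(x)-f'(y),x-y\rangle\le ML|x-y|^2,\qquad |f'(x)|\le MLn^{1/2},$$

where $|\cdot|$ is the Euclidean norm.

**THEOREM.** *There are absolute constants $c_1,c_2,\varepsilon_0>0$ such that, for $1/n\le\varepsilon\le\varepsilon_0$,*

$$c_1\,\frac n\varepsilon\;\le\;C(\mathcal F_L;\varepsilon)\;\le\;c_2\,\frac n\varepsilon .$$

*The upper bound holds for all $n$ and all $0<\varepsilon\le1$.*

The two ends of this range decide when the conjectured factor $n^2$ is present.

(i) For fixed $\varepsilon\le\varepsilon_0$ the complexity is $\Theta(n)$. More generally, it is $o(n^2)$ whenever $n\varepsilon\to\infty$.

(ii) For $\varepsilon=1/n$ and large $n$ it is $\Theta(n^2)$. It is therefore $\Omega(n^2)$ at every higher accuracy. We do not determine its order when $n\varepsilon\to0$.

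### Related Research

Tsitsiklis and Luo (1987, Propositions 2.3 and 3.1) proved the bounds quoted in the abstract and posed the gap as their second open question. Vempala *et al.* (2020, Theorem 1.12) and Ghadiri *et al.* (2024, Theorem 1.13) give protocols for convex programs that use $O(n^2\log n\log(n/\varepsilon))$ bits with two processors. The gradient quantizer of Mayekar and Tyagi (2020) yields a randomized protocol for $\mathcal F_L$ with $O(\varepsilon^{-2}n\log n)$ bits. Our upper bound is of smaller order than all of these throughout the range of the theorem.

To our knowledge, the published lower bounds for unrestricted protocols in that range are linear in $n$ up to a logarithm; see also Alistarh and Korhonen (2021). Larger bounds are known in other models. Arjevani and Shamir (2015) prove that $\Omega(1/\varepsilon)$ rounds are needed for Euclidean Lipschitz problems in high dimension when local operations are restricted. Dagan *et al.* (2019) prove quadratic bounds for finding approximate null vectors with one-way communication. Vempala *et al.* (2020) prove quadratic bounds for solving linear systems exactly.

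We borrow several ideas. The lower bound combines a resisting oracle, in the manner of Nemirovsky and Yudin (1983), with a version for subspaces of the density restoration of Göös *et al.* (2017). The protocol starts from the inequality underlying projective splitting (Eckstein and Svaiter, 2008). Weighting coordinates by their multipliers is an idea of Sherman (2017), and updating them at correspondingly different rates is related to Sidford and Tian (2018). The transmission of quantized increments goes back to Section V of Tsitsiklis and Luo (1987).

### Outline

Section II proves a lower bound for a problem in linear algebra. Section III deduces the lower bound of the theorem. It also shows that $\mathcal F_{\mathrm{SC},M,L}$ requires $\Omega(n\min\{M^{1/2},n\})$ bits when $\varepsilon\le L$ and $M,n$ are large. Section IV gives the matching protocol for $\mathcal F_L$, and Section V lists open questions.

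## II. A LOWER BOUND FOR A LINEAR ALTERNATIVE

Fix a unit vector $b\in\mathbb R^d$. Let $P_i$ hold a $d\times d$ matrix $A_i$ with operator norm $\|A_i\|\le3$, and put $A=A_1+A_2$. For vectors $x,w,y,h$ define the residuals

$$r_1=A_1x-w,\quad r_2=A_2x+w-b,\quad s_1=A_1^Ty-h,\quad s_2=A_2^Ty+h. \tag{2.1}$$

Thus $r_1+r_2=Ax-b$ and $s_1+s_2=A^Ty$. We call $(x,w)$ a *primal $\eta$-certificate* if $|r_1|,|r_2|\le\eta$. We call $(y,h)$ a *dual $\eta$-certificate* if $|s_1|,|s_2|\le\eta$ and $\langle y,b\rangle\ge1/2$.

**PROPOSITION 2.1.** *There is an absolute constant $c\in(0,1)$ with the following property. Let $t$ be an integer with $1\le t\le cd$, and let $\eta\le c/\sqrt t$. Suppose that a protocol has Borel message functions and that, for every input, its transcript determines an $\eta$-certificate and its kind. Then it exchanges more than $cdt$ bits in the worst case.*

The proof constructs an adversary who maintains a pair $(y,h)$ that excludes primal certificates and a pair $(x,w)$ that excludes dual ones. A block of $\delta d$ bits, for a small constant $\delta$, may force it to multiply their residuals by a constant. The main step, Lemma 2.4, undoes this growth, so that errors do not accumulate even over a number of blocks proportional to $d$.

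The constant $\delta$ is chosen in the proof of the proposition. We assume that $d$ is large in terms of $\delta$, which is ensured by taking $c$ small.

Write $\Pi_E$ for the orthogonal projection onto $E$. Let $g$ have the Gaussian law $\gamma=N(0,I/d)$ on $\mathbb R^d$. We use three standard facts.

(a) If $\dim E\ge d/2$, then $\Pi_Eg$ lies in any given ball of radius $1/4$ with probability at most $e^{-d/4}$.

(b) For $u>0$, we have $|\Pi_Eg|\le(\dim E/d)^{1/2}+u$ except with probability at most $e^{-du^2/2}$.

(c) Let $g_1,g_2$ be jointly Gaussian, each with law $\gamma$, with cross-covariance $\varrho I/d$ and $|\varrho|<1$. For Borel sets $Z_1,Z_2$,

$$\Pr(g_1\in Z_1,\ g_2\in Z_2)\ge\big(\gamma(Z_1)\gamma(Z_2)\big)^{1/(1-|\varrho|)}.$$

Fact (c) is the reverse hypercontractive inequality of Borell (1982), applied to indicator functions.

### Slices and Positions

A *slice* is specified by subspaces $U,V\subset\mathbb R^d$ and a matrix $B_0$. It consists of the matrices $B$ with $B=B_0$ on $U$ and $B^T=B_0^T$ on $V$. Its *order* is $\dim U+\dim V$. It carries the probability measure $\mu$ under which the free block $\Pi_{V^\perp}B\Pi_{U^\perp}$ has independent $N(0,1/d)$ entries in orthonormal bases.

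A *subslice* is obtained by enlarging $U$ and $V$ and fixing the additional values. For a Borel subset $\mathcal A$ of a slice and a subslice $\sigma$, let $\mu(\mathcal A|\sigma)$ be the measure of $\mathcal A\cap\sigma$ in $\sigma$. We say that $\mathcal A$ has *excess* at most $m$ if $\mu(\mathcal A)>0$ and

$$\mu(\mathcal A|\sigma)\le e^{(m+j)\delta d}\mu(\mathcal A)$$

whenever $\sigma$ raises the order by $j$.

Two consequences will be used. First, suppose that we raise the order by $j$ and keep a subset whose new measure is at least $e^{-\delta d}$ times the old measure. Then the excess grows by at most $j+1$.

Second, let $q\perp U$ be a unit vector. The subslices obtained by adding $q$ to $U$ are indexed by $\Pi_{V^\perp}Bq$. By Fubini's theorem, the Gaussian average of $\mu(\mathcal A|\sigma)$ over them is $\mu(\mathcal A)$. Hence, if the excess is at most 20 and $B$ is drawn from $\mu$ conditioned on $\mathcal A$, then

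$$\Pr(\Pi_{V^\perp}Bq\in Z)\le e^{21\delta d}\Pr(\Pi_{V^\perp}g\in Z)\quad\text{for all Borel }Z. \tag{2.2}$$

The same holds for $B^T$ with $U$ and $V$ exchanged.

A *position* of the adversary consists of two slices with spaces $U_i,V_i$, Borel sets $\mathcal A_i$ of inputs in these slices, vectors $x,w,y,h$, and subspaces $X,Y$. For $i=1,2$ and all $A_i\in\mathcal A_i$ we require

$$r_i\perp V_i,\qquad s_i\perp U_i,\qquad\langle y,b\rangle=1, \tag{2.3}$$

$$X\supset U_i+A_i^TV_i+\operatorname{span}(x,h),\qquad Y\supset V_i+A_iU_i+\operatorname{span}(w,y,b). \tag{2.4}$$

After each move, $X$ and $Y$ are enlarged just enough to preserve (2.4). Let $\rho$ and $\rho'$ be the suprema of $|r_i|$ and $|s_i|$, respectively, over $i$ and $A_i\in\mathcal A_i$. A position is *regular* if both excesses are at most 20 and $\dim X,\dim Y\le\delta d$.

**LEMMA 2.2.** *In a regular position, suppose that fixed vectors $v,z$ satisfy $|A_iv-z|\le\eta$ for all $A_i\in\mathcal A_i$. Then $\operatorname{dist}(v,U_i)\le4\eta$. The same holds with $A_i^T$ and $V_i$ in place of $A_i$ and $U_i$.*

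*Proof.* Write $v=v_0+\lambda q$, with $v_0\in U_i$ and a unit vector $q\perp U_i$. The vector $A_iv_0$ is constant on the slice. If $\lambda>4\eta$, then $\Pi_{V_i^\perp}A_iq$ always lies in one ball of radius $1/4$. By (a) and (2.2), this has probability at most $e^{21\delta d-d/4}<1$. ∎

**LEMMA 2.3.** *In a regular position, $\mathcal A_i$ has a Borel subset $\mathcal A_i'$ of at least half its measure with the following property. If $\mathcal A_i$ is replaced by any nonempty intersection of $\mathcal A_i'$ with a subslice, then (2.3) can be restored by adding*

- *to $(x,w)$, a vector in $X^\perp\times Y^\perp$ of norm at most $27\rho$, which is zero if $V_i$ is unchanged;*
- *to $(y,h)$, a vector in $Y^\perp\times X^\perp$ of norm at most $27\rho'$, which is zero if $U_i$ is unchanged.*

*Each of $\rho,\rho'$ is multiplied by at most 90.*

*Proof.* Take a $1/24$-net of the unit sphere of $X\cap U_i^\perp$ with at most $72^{\delta d}$ points. For each net point $q$, (a) and (2.2) give $|\Pi_{Y^\perp}A_iq|\ge1/4$ outside a fraction $e^{21\delta d-d/4}$ of $\mathcal A_i$. For small $\delta$, these inequalities hold simultaneously on three quarters of $\mathcal A_i$. Since $\|A_i\|\le3$, on this part

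$$|\Pi_{Y^\perp}A_iq|\ge|q|/8\qquad\text{for all }q\in X\cap U_i^\perp.$$

For arbitrary $q\perp U_i$, apply this to $\Pi_Xq$. We obtain

$$|q|\le8|\Pi_{Y^\perp}A_iq|+25|\Pi_{X^\perp}q|\le27\,\big|(\Pi_{Y^\perp}A_iq,\ \Pi_{X^\perp}q)\big|. \tag{2.5}$$

The transposed statement also holds on three quarters of $\mathcal A_i$. Let $\mathcal A_i'$ be the intersection of the two parts.

Let $S$ be the orthogonal complement of the old $U_i$ in the new one. On the subslice, both $\Pi_Ss_i$ and the linear map

$$Y^\perp\times X^\perp\to S,\qquad(\Delta y,\Delta h)\mapsto\Pi_S\big(A_i^T\Delta y+(-1)^i\Delta h\big)$$

are independent of $A_i$. By (2.5), the adjoint of this map is bounded below by $1/27$. Hence $-\Pi_Ss_i$ has a preimage of norm at most $27\rho'$. Adding it to $(y,h)$ makes $s_i\perp S$. By (2.4), this preserves $\langle y,b\rangle$ and the old orthogonality conditions of both processors.

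The correction of $(x,w)$ is found in the same way. Finally, the residual bounds grow by a factor of at most $1+27\sqrt{10}<90$. ∎

### Reducing the Residuals

**LEMMA 2.4.** *There is an absolute constant $K\ge1$ such that, for every $\bar\rho\ge1$, the following holds when $\delta$ is small enough in terms of $\bar\rho$. Consider a position with $\rho\le\bar\rho$, excesses at most 14, and $\dim X,\dim Y\le\delta d/2$. By restricting the input sets and correcting the vectors, the adversary can reach a position with*

$$\rho_{\rm new}\le3,\qquad\rho'_{\rm new}\le K(1+\rho').$$

*Each excess grows by at most 6, each measure decreases by a factor of at most 8, and $\dim X,\dim Y$ grow by at most 12. The quantities $|x|^2$ and $|y|^2$ grow by at most $K^2\rho^2$ and $K^2(1+\rho')^2$, respectively. The same statement holds with $(x,\rho)$ and $(y,\rho')$ exchanged.*

*Proof.* There are three steps. Each raises the order of each slice by at most one and loses at most a factor of two in its measure. Corrections of the vectors add at most six further dimensions to each of $X,Y$. This gives the claims on excess, measure and dimension, and shows that all intermediate positions are regular.

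*Step 1.* Let $x_0$ be the current $x$. For $i=1,2$ in turn, use Lemma 2.3 to add $x_0$ to $U_i$, choosing a subslice in which $\mathcal A_i'$ has at least its average measure. The pair $(x,w)$ is unchanged, and $\rho'$ grows by a factor of at most $90^2$. The residuals $r_i$ are now constant vectors $\bar r_i\in Y$.

*Step 2.* In the same way, add $\bar r_i$ to $V_i$ for $i=1,2$. The pair $(y,h)$ is unchanged. The vector $x$ becomes $x_0+\xi$, where

$$\xi\perp U_1+U_2,\qquad|\xi|\le27\cdot91\,\rho.$$

The new spaces $V_i$ lie in the space $Y$ obtained in Step 1. The corrections of $w$ are orthogonal to that space, so we may omit them without affecting (2.3). Since $r_i=\bar r_i+A_i\xi$ is orthogonal to $V_i$ and $\bar r_i\in V_i$, we have

$$r_i=\Pi_{V_i^\perp}A_i\xi. \tag{2.6}$$

If $|\xi|\le1$, we are done.

*Step 3.* Otherwise put $\beta=1/|\xi|$ and $q=\beta\xi$. We shall fix $A_1q$ and $A_2q$ so that their free parts nearly cancel.

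Let $Z_i$ be the set of $g\in\mathbb R^d$ for which the subslice $\sigma$ given by $\Pi_{V_i^\perp}A_iq=\Pi_{V_i^\perp}g$ satisfies $\mu(\mathcal A_i|\sigma)\ge\mu(\mathcal A_i)/2$. These subslices account for at least half of $\mathcal A_i$, so (2.2) gives $\gamma(Z_i)\ge e^{-22\delta d}$.

Apply (c) with $\varrho=-1+\beta^2/2$. The event $g_1\in Z_1$, $g_2\in Z_2$ has probability at least $\exp(-88\delta d/\beta^2)$. Also, $(g_1+g_2)/\beta$ has law $\gamma$. If $\delta\le\beta^2/4$, facts (a) and (b) show that

$$|g_1+g_2|\le2\beta,\qquad|\Pi_{Y^\perp}(g_1+g_2)|\ge\beta/4,\qquad|\Pi_Yg_1|,|\Pi_Yg_2|\le\beta \tag{2.7}$$

hold except with probability at most $4e^{-\beta^2d/8}$. Since $\beta$ is bounded below in terms of $\bar\rho$, for small $\delta$ some pair in $Z_1\times Z_2$ satisfies (2.7).

Pass to the corresponding subslices, keeping $Y$ unchanged until the end of this step. Add $\beta^{-1}\Pi_{Y^\perp}g_1$ to $w$. By (2.6),

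$$\beta r_1=(\Pi_{V_1^\perp}-\Pi_{Y^\perp})g_1,\qquad
\beta r_2=(\Pi_{V_2^\perp}-\Pi_{Y^\perp})g_2+\Pi_{Y^\perp}(g_1+g_2).$$

Thus $r_i\perp V_i$, $|r_1|\le1$ and $|r_2|\le3$.

It remains to make $s_1,s_2\perp q$. Let $\rho''\le90^2\rho'$ be the dual residual bound after Step 2. Lemma 2.2, applied at that position, gives $\operatorname{dist}(y,V_i)\le4\rho''$. Since $x_0\in U_1\cap U_2$, we have $\langle y,Ax_0\rangle=\langle s_1+s_2,x_0\rangle=0$. Therefore

$$a:=\langle y,A\xi\rangle=1+\langle y,r_1+r_2\rangle,\qquad|a|\le1+16\rho''. \tag{2.8}$$

The vector $v=\Pi_{Y^\perp}A\xi$ is now fixed, and $|v|\ge1/4$ by (2.7). Subtract $av/|v|^2$ from $y$. This correction has norm at most $4(1+16\rho'')$, and afterwards

$$\langle s_1+s_2,q\rangle=\langle y,Aq\rangle=0.$$

Now add $\langle s_1,q\rangle q$ to $h$; the coefficient is constant on the subslice. Both $s_i$ become orthogonal to $q$. The earlier conditions survive, because $v\perp Y$ and $q$ is orthogonal to the old spaces $U_i$. The new dual residual bound is at most $2(\rho''+12(1+16\rho''))$, as required.

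Every correction of $x$ or $y$ was orthogonal to the vector being corrected. This gives the bounds on $|x|^2$ and $|y|^2$.

For the exchanged statement, transpose the matrices and interchange $(x,w,U_i,X,r_i)$ with $(y,h,V_i,Y,s_i)$. Only (2.8) changes. Now $y_0\in V_1\cap V_2$ gives $\langle y_0,Ax\rangle=\langle y_0,b\rangle=1$. Hence $\langle x,A^T\xi\rangle=-1+\langle x,s_1+s_2\rangle$, which obeys the same bound. ∎

*Proof of Proposition 2.1.* Put $\rho_0=4\cdot90^2K$. Fix $\delta$ small enough for the three lemmas, with $\bar\rho=K(1+\rho_0)$.

Start with slices of order zero, with $\mathcal A_i=\{A_i:\|A_i\|\le3\}$, and with $x=w=h=0$, $y=b$, $X=\{0\}$, $Y=\operatorname{span}(b)$. By the standard bound on the norm of a Gaussian matrix, these sets have measure at least $1/2$, and hence excess at most 1. Also $\rho,\rho'\le3$.

The adversary plays $t$ rounds. Each begins with $\rho,\rho'\le\rho_0$ and excesses at most 1, and consists of the following moves.

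1. Apply Lemma 2.4 and then its exchanged form. Now $\rho\le4K$ and $\rho'\le3$, and the excesses are at most 13.

2. Follow the protocol for $\lfloor\delta d\rfloor$ further bits. Give each bit a value that retains at least half of the sender's set. The excesses are now at most 14.

3. For $i=1,2$ in turn, take $\mathcal A_i'$ from Lemma 2.3. Choose a subslice $\sigma$, raising the order by some $j\ge0$, for which $e^{-j\delta d}\mu(\mathcal A_i'|\sigma)$ is at least $\mu(\mathcal A_i')$ and at least half of its supremum over all subslices. Pass to $\mathcal A_i'\cap\sigma$ and correct the vectors.

By the choice of $\sigma$, the excesses are again at most 1. Lemma 2.3 gives $\rho,\rho'\le\rho_0$.

We must check the dimensions. Let $J$ be the total order added to one processor's slice by move 3 in the first $k$ rounds. Measures never exceed one, so

$$1\ge\tfrac12\big(e^{-\delta d}/128\big)^ke^{J\delta d}.$$

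Thus $J\le3k$. It follows that, throughout these rounds,

$$\dim X,\ \dim Y\le1+24k+4k+6k\le35k.$$

Here $24k$ comes from move 1, while $4k$ and $6k$ come from the corrected vectors and the subslices of move 3. Hence all the moves are available if $t\le\delta d/70$. At the end, $|x|,|y|\le K'\sqrt t$ for an absolute constant $K'$.

Suppose that the protocol uses at most $t\lfloor\delta d\rfloor$ bits. Then all inputs in the final nonempty set $\mathcal A_1\times\mathcal A_2$ have the same transcript, and so the same certificate.

If it is a primal certificate $(\hat x,\hat w)$, Lemma 2.2 gives $\operatorname{dist}(\hat x,U_i)\le4\eta$. By (2.3),

$$1=\langle y,b-A\hat x\rangle+\langle s_1+s_2,\hat x\rangle\le2\eta|y|+8\eta\rho_0.$$

If it is a dual certificate $(\hat y,\hat h)$, we similarly obtain

$$\tfrac12\le\langle\hat y,b\rangle=\langle A^T\hat y,x\rangle-\langle\hat y,r_1+r_2\rangle\le2\eta|x|+8\eta\rho_0.$$

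Both are impossible when $\eta\le c/\sqrt t$ and $c$ is small enough. ∎

## III. LOWER BOUNDS ON $C(\mathcal F;\varepsilon)$

We use the theorem of Kashin (1977) in its dual form. There is an absolute constant $D\ge3$ such that, for $m\le n/2$, some linear map $H:\mathbb R^n\to\mathbb R^m$ sends $[-1,1]^n$ onto a set that contains the Euclidean unit ball and lies in the ball of radius $D$.

**PROPOSITION 3.1.** *There are absolute constants $c_1,\varepsilon_0,M_0>0$ such that*

(i) *$C(\mathcal F_L;\varepsilon)\ge c_1n/\varepsilon$ for $1/n\le\varepsilon\le\varepsilon_0$;*

(ii) *$C(\mathcal F_{\mathrm{SC},M,L};\varepsilon)\ge c_1n\min\{M^{1/2},n\}$ for $M,n\ge M_0$ and $\varepsilon\le L$.*

*Proof.* Put $d=\lfloor n/4\rfloor$, and let $R\ge10$ be a parameter. We show that two runs of an optimization protocol produce a $(5/R)$-certificate.

Each processor first rounds its matrix, within $1/(8DR^2)$ in operator norm, to a fixed finite set of matrices of norm at most 3. Using a Borel rounding rule, this makes all message functions Borel. Until further notice, $A_i$ denotes the rounded matrix.

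By the minimax theorem,

$$\min_{|x|\le R}|Ax-b|=\max_{|y|\le1}\big(\langle y,b\rangle-R|A^Ty|\big).$$

If this value exceeds $1/R$, divide a maximizer by $\langle y,b\rangle$. The resulting vector satisfies $|y|\le R$, $\langle y,b\rangle=1$ and $|A^Ty|\le1/R$.

Consider two pairs of convex functions on $\mathbb R^{2d}$:

$$\big(|r_1|,\ |r_2|\big)\ \text{ of }(x,w),\qquad\big(|s_1|,\ |s_2|+|\langle y,b\rangle-1|\big)\ \text{ of }(y,h). \tag{3.1}$$

In each pair, $P_i$ knows the $i$th function. Taking $w=A_1x$ or $h=A_1^Ty$, we see that at least one pair has sum at most $1/R$ at some point of norm at most $4R$. Call such a pair *good*. All four functions are nonnegative, are 5-Lipschitz, and are at most 1 at the origin.

(i) Set $R=(160D\varepsilon)^{-1/2}$ and $m=2d$. Replace each function $\varphi$ in (3.1) by

$$f(u)=\frac{\varphi\big(4R\,H(2u-\mathbf 1)\big)}{160DR},\qquad u\in[0,1]^n,$$

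where $\mathbf 1=(1,\dots,1)$. These functions belong to $\mathcal F_L$. Run the protocol on both pairs. Processor $P_1$ obtains two points of $\mathbb R^{2d}$ of norm at most $4DR$. At the point belonging to a good pair, the sum in (3.1) is at most $1/R+160DR\varepsilon\le3/R$.

Return now to the unrounded matrices, which increases this sum by at most $1/R$. Let $P_1$ transmit both points with error at most $1/(10R)$. This takes $O(d\log R)$ bits and increases the sum by at most another $1/R$. Each processor then reports, for each pair, whether its own function is at most $5/R$ at the transmitted point. The transcript now determines a $(5/R)$-certificate.

Apply Proposition 2.1 with $t=\lfloor c^2R^2/25\rfloor$. Since $R^2\le n$, we have $t\le cd$. Therefore

$$2\,C(\mathcal F_L;\varepsilon)+O(d\log R)>cdt .$$

For small $\varepsilon_0$, $R$ is large enough that $t\ge1$ and the logarithmic term is at most half of the right side. The result is a lower bound of order $nR^2$, which proves (i).

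(ii) Set $R=\min\{(M/1500)^{1/4},n^{1/2}\}$. Let $u_0$ be the center of the cube, and let $z(u)$ consist of the first $2d$ coordinates of $8R(u-u_0)$. For each function in (3.1), let $G$ be the sum of the squares of its one or two terms, and put

$$f(u)=\tfrac L2|u-u_0|^2+LR^2G(z(u)).$$

The Hessian of $G$ has norm at most 22, so the eigenvalues of the Hessian of $f$ lie between $L$ and $L(1+1408R^4)\le ML$. Also $|f'(u_0)|\le51LR^3\le ML/2$. Thus $f\in\mathcal F_{\mathrm{SC},M,L}$.

For a good pair, the minimum of the sum is at most $5L/4$, so the protocol returns a point of value at most $9L/4$. There $|z(u)|\le12R\le4DR$, and the sum in (3.1) is at most $3/R$. Processor $P_1$ replaces any output of norm exceeding $4DR$ by zero, and the proof ends as in (i). ∎

## IV. AN OPTIMAL PROTOCOL FOR $1/n\le\varepsilon\le\varepsilon_0$

**PROPOSITION 4.1.** *There is an absolute constant $c_2$ such that $C(\mathcal F_L;\varepsilon)\le c_2n/\varepsilon$ for all $n$ and all $0<\varepsilon\le1$.*

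In the protocol, each processor follows its own trajectory in the cube. A logarithmic barrier keeps the time averages of the two trajectories close in every coordinate. Messages about a coordinate become more frequent as it approaches its barrier.

### The Protocol

Put $\alpha=\varepsilon/7$, $\theta=\alpha^{1/2}/6$ and $T=n/\alpha$. The processors simulate a clock $t\in[0,T]$. For each coordinate $j$ separately, time is divided into consecutive *periods*. During a period they share its length $\tau_j$ and two numbers $x_j,p_j$. At time $t$, processor $P_i$ privately computes

$$x^i(t)=\arg\min_{y\in[0,1]^n}\Big\{f_i(y)+\sum_j\Big((-1)^{i-1}p_jy_j+\frac{(y_j-x_j)^2}{2\tau_j}\Big)\Big\}. \tag{4.1}$$

These points change only when some period ends. At time $T$, processor $P_1$ outputs the time average of $x^1$.

To specify the shared numbers, fix a coordinate and omit its index. Period $k=0,1,\dots$ starts at $t_k$, with $t_0=0$, and has length $\tau_k$. Put $e^i=x^i-x$ and

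$$a_k^i=\frac1{\tau_k}\int_{t_k}^{t_k+\tau_k}e^i\,dt,\qquad u_k^i=\sum_{l<k}a_l^i,\qquad v_k^i=\sum_{l<k}\tau_la_l^i .$$

Both processors hold estimates $\hat u_k^i,\hat v_k^i$, initially zero. For period $k$ they set

$$\hat s^\pm=n+\alpha t_k\mp(\hat v_k^1-\hat v_k^2),$$

$$\tau_k=\frac{\min(\hat s^+,\hat s^-)}8,\qquad p=\frac1{\hat s^+}-\frac1{\hat s^-},\qquad x=\frac{\hat u_k^1+\hat u_k^2}8 .$$

When the period ends, $P_i$ sends the integers $m,m'$ that make

$$\hat u_{k+1}^i=\hat u_k^i+\theta m,\qquad\hat v_{k+1}^i=\hat v_k^i+\theta\tau_km'$$

nearest to $u_{k+1}^i$ and $v_{k+1}^i$. The errors are thus at most $\theta$ and $\theta\tau_k$.

An integer $m$ is sent in unary with its sign, using $|m|+2$ bits. Periods that end simultaneously are treated in the order of their coordinates. Both processors know the schedule, so no coordinate index is ever transmitted.

### Analysis

For the fixed coordinate, define

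$$s^\pm(t)=n+\alpha t\mp\int_0^t(x^1-x^2)\,dt,\qquad s_k=\min\{s^+(t_k),s^-(t_k)\}.$$

**LEMMA 4.2.** *In period $k$ we have $s_k>0$,*

$$|\hat s^\pm-s^\pm(t_k)|\le\theta s_k,\qquad s_k/12\le\tau_k\le s_k/6 .$$

*During the period, $s^\pm$ changes by at most $s_k/3$. Moreover, $\tau_k\le3\tau_{k+1}$.*

*Proof.* The first two inequalities hold for $k=0$. If they hold for $k$, the bounds on $\tau_k$ follow from $\theta\le1/4$. Since $|x^1-x^2|\le1$, the functions $s^\pm$ change at rate at most 2, and hence by at most $s_k/3$. Thus $s_{k+1}\ge2s_k/3>0$.

The next estimation error is at most $2\theta\tau_k\le\theta s_{k+1}$, which completes the induction. Finally, $\tau_k\le s_k/6\le s_{k+1}/4\le3\tau_{k+1}$. ∎

Let $z$ minimize $F=f_1+f_2$. The optimality condition in (4.1) gives

$$f_i(x^i)-f_i(z)\le\sum_j\big((-1)^{i-1}p_j+e_j^i/\tau_j\big)(z_j-x_j-e_j^i).$$

Adding the two inequalities, we find that $f_1(x^1)+f_2(x^2)-F(z)$ is at most

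$$\sum_j\Big[\frac{(e_j^1+e_j^2)(z_j-x_j)-(e_j^1)^2-(e_j^2)^2}{\tau_j}-p_j(e_j^1-e_j^2)\Big]. \tag{4.2}$$

Again omit the coordinate index. With $\tau$ denoting the length of the current period, define

$$\xi(t)=\frac18\int_0^t\frac{e^1+e^2}{\tau}\,dt,\qquad\Phi=\ln(s^+s^-)-4(z-\xi)^2.$$

At the start of a period, $\xi=(u_k^1+u_k^2)/8$, and so $|\xi-x|\le\theta/4$.

**LEMMA 4.3.** *Consider the initial part, of length $\lambda\tau$, of a period of length $\tau$, where $0<\lambda\le1$. Let $a^i=\tau^{-1}\int e^i\,dt$ over this part, and let $\Delta\Phi$ be the change of $\Phi$. The integral of the corresponding summand of (4.2) is at most*

$$\Delta\Phi-\tfrac34\big((a^1)^2+(a^2)^2\big)-\frac{\lambda\alpha}{12}+\frac\alpha{36}.$$

*Proof.* Put $\sigma=a^1+a^2$ and $\omega=a^1-a^2$. By the Schwarz inequality, the integral is at most

$$\sigma(z-x)-p\tau\omega-(a^1)^2-(a^2)^2. \tag{4.3}$$

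Below, $\xi$ and $s^\pm$ denote values at the start of the period. Since $\Delta\xi=\sigma/8$,

$$\sigma(z-\xi)=-4\Delta\big[(z-\xi)^2\big]+\sigma^2/16.$$

Also $\sigma(\xi-x)\le\theta|\sigma|/4\le\sigma^2/16+\theta^2/4$. Hence

$$\sigma(z-x)\le-4\Delta\big[(z-\xi)^2\big]+\sigma^2/8+\theta^2/4. \tag{4.4}$$

Next let $q^\pm=\Delta s^\pm/s^\pm=\tau(\lambda\alpha\mp\omega)/s^\pm$. By Lemma 4.2, $|q^\pm|\le1/3$, and so $q^\pm\le\ln(1+q^\pm)+(q^\pm)^2$. The same lemma gives

$$(q^+)^2+(q^-)^2\le\frac{\alpha^2+\omega^2}{18},\qquad\tau\Big(\frac1{s^+}+\frac1{s^-}\Big)\ge\frac1{12},\qquad\tau\Big|\frac1{s^\pm}-\frac1{\hat s^\pm}\Big|\le\frac\theta8 .$$

Therefore

$$\begin{aligned}
-p\tau\omega&\le q^++q^--\lambda\alpha\tau\Big(\frac1{s^+}+\frac1{s^-}\Big)+\frac{\theta|\omega|}4\\
&\le\Delta\ln(s^+s^-)-\frac{\lambda\alpha}{12}+\frac{\omega^2}8+\frac{\alpha^2}{18}+\frac{\theta^2}4 .
\end{aligned} \tag{4.5}$$

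Substitute (4.4) and (4.5) in (4.3). The result follows from $\sigma^2+\omega^2=2((a^1)^2+(a^2)^2)$ and $\alpha^2/18+\theta^2/2\le\alpha/36$. ∎

*Proof of Proposition 4.1.* Consider a time $0<t\le T$ reached after finitely many periods. Let $N$ be the number of completed periods, over all coordinates, and let $E$ be the sum of $(a^1)^2+(a^2)^2$ over them.

In each coordinate, $s^+s^-\le(n+\alpha t)^2\le4n^2$, so that $\Phi(t)-\Phi(0)\le\ln4+4$. Each coordinate has at most one incomplete period. Summing Lemma 4.3 gives

$$\int_0^t\big(f_1(x^1)+f_2(x^2)-F(z)\big)\,dt+\tfrac34E+\frac{\alpha N}{18}\le6n .$$

Let $\bar x^i$ be the average of $x^i$ over $[0,t]$. Since $s^\pm>0$ in every coordinate, $\|\bar x^1-\bar x^2\|_\infty\le2n/t$. Convexity and the Lipschitz condition on $f_2$ now give

$$t\big(F(\bar x^1)-F(z)\big)+\tfrac34E+\frac{\alpha N}{18}\le7n. \tag{4.6}$$

All three terms on the left are nonnegative. Hence $N\le126n/\alpha$ and $E\le10n$. In particular, the periods cannot accumulate, and the clock reaches $T$. At $t=T$, (4.6) shows that the output has error at most $7\alpha=\varepsilon$.

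It remains to count bits. By the error bounds on the estimates and by $\tau_{k-1}\le3\tau_k$, the integers sent by $P_i$ after period $k$ satisfy

$$|m|\le|a_k^i|/\theta+3/2,\qquad|m'|\le|a_k^i|/\theta+7/2.$$

Together they take at most $2|a_k^i|/\theta+9\le(a_k^i/\theta)^2+10$ bits. The total is at most

$$36E/\alpha+20N\le2880\,n/\alpha=O(n/\varepsilon).\qquad∎$$

Propositions 3.1(i) and 4.1 together prove the theorem.

## V. POSSIBLE EXTENSIONS AND OPEN QUESTIONS

1. For $\varepsilon<1/n$, our results give the lower bound $\Omega(n^2)$, while the protocols cited in Section I give $O(n^2\log n\log(n/\varepsilon))$. The expression $n^2\log(1+1/(n\varepsilon))$ agrees with the theorem in its range and is a natural candidate for all small $\varepsilon$. We have proved neither of the corresponding bounds when $n\varepsilon\to0$.

2. The adversary of Lemma 2.4 selects inputs that are exponentially unlikely under independent Gaussian sampling. Our proof therefore applies to deterministic protocols only, and does not decide whether randomization can lower the order of the complexity.

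3. The protocol keeps one clock for each pair of opposite faces of the cube. We do not know whether $O(n/\varepsilon)$ bits, without logarithmic factors, suffice for Lipschitz functions on the unit ball of an arbitrary norm.
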